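# The Price of Rotating the Cost Plane in Interior Point Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interior Point, Alternating Minimization, Concave Minimization, Iteration Complexity

## Abstract

Szymanski and Lemmon minimize an objective that is linear in one block of variables by following a central path while rotating the cost vector toward the one that is best for the current point. This paper asks how many Newton steps the rotation must cost. We assume a bounded feasible set with a $\nu$-self-concordant barrier and known analytic center, and exact minimization over the second block. A point is *$\epsilon$-critical* if both blocks are $\epsilon$-optimal for some convex combination of cost vectors. With $\Delta$ the initial optimality gap, a variant that stops increasing the barrier weight finds such a point in $O(\sqrt{\nu}\,\Delta/\epsilon)$ Newton steps and $O(\Delta/\epsilon)$ minimizations.

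For the logarithmic barrier on a box with $n\ge C(\Delta/\epsilon)\log n$ facets, both counts are optimal among short-step methods, randomized or not, that learn the costs only through minimization. If the weight instead keeps its original geometric growth, there is a problem with $\Delta/\epsilon=O(n)$ on which every damping rule that stays near the central path, with a bounded number of Newton steps per iteration, needs $e^{\Omega(\sqrt n)}$ iterations. The lower bounds use general linear costs, not the squared error.

## 1 Introduction

Many design problems become linear programs once a set of parameters is fixed. They have the form

$$\begin{array}{ll}\text{Minimize} & f(\mathbf x,\theta)=c_\theta(\mathbf x)\\ \text{Subject to:} & \mathbf x\in P,\quad \theta\in\Theta,\end{array}\tag{1}$$

where each $c_\theta$ is affine and $P$ is typically a polytope with $n$ inequalities.

Szymanski and Lemmon [1] attack (1) inside a single run of a path following method [2]. Each iteration multiplies the weight $\alpha$ of the cost by about $1+0.1/\sqrt n$ and recenters. It then moves the cost vector a fraction $\gamma$ of the way toward the one that minimizes over $\theta$. The aim is to finish in the $O(\sqrt n)$ iterations of a single linear program, and the choice of a good schedule for $\gamma$ is left open. Their stopping test, however, measures only optimality in $\mathbf x$. This raises two questions. Can any schedule for $\gamma$ make the rotation free? If not, what is its least possible price?

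Eliminating $\theta$ turns (1) into a concave minimization, for which barrier methods have known bounds. Following Ye's work on quadratic programs [3], Ge, Jiang and Ye [4] find approximate KKT points in $O((n/\epsilon)\log(1/\epsilon))$ iterations, with $\epsilon$ a relative tolerance. Dvurechensky and Staudigl [5, Remark 3.4] obtain $O(\nu\Delta/\epsilon)$ for a general barrier. The recent $O(1/\epsilon)$ bound of Su et al. [6] uses a coordinatewise complementarity tolerance, and acquires a factor $n$ when stated for the total gap.

Plain alternation needs $O(\Delta/\epsilon)$ linear programs (see [7]). Each costs $O(\sqrt\nu)$ Newton steps times a logarithm that depends on the range of the costs. The closest technique to ours is due to Dvurechensky and Nesterov [8]. They minimize a convex self-concordant function in a number of steps proportional to the square root of its initial gap, again up to a logarithm. Our step length, and the estimate behind Lemma 5.1, adapt theirs.

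This paper answers both questions for $\epsilon$-critical points, which are defined in Section 2.

* With $\alpha$ held at $2\nu/\epsilon$, at most $60\sqrt\nu\,\Delta/\epsilon$ Newton steps and $10\Delta/\epsilon$ minimizations over $\theta$ suffice (Theorem 5.1). There is no logarithm and no dependence on the range or smoothness of the costs. The stronger KKT condition of [5] is reached in $O((\sqrt{\nu L}+L)\Delta/\epsilon)$ steps, where $L$ is a logarithm of the range of the costs (Theorem 5.2).
* On a box with $n\ge C(\Delta/\epsilon)\log n$ facets, every method that takes short steps for the logarithmic barrier and sees the costs only through minimization needs $\Omega(\sqrt n\,\Delta/\epsilon)$ steps and $\Omega(\Delta/\epsilon)$ minimizations (Theorem 6.1).
* With the initial weight and geometric growth of [1], and a bounded number of Newton steps per iteration, every schedule for $\gamma$ that stays near the central path can be forced to take $e^{\Omega(\sqrt n)}$ iterations (Theorem 6.2).

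The damped cost update of [1] is therefore worst-case optimal in this model, provided that $\gamma$ is measured in the local norm and $\alpha$ eventually stops growing. To our knowledge, the logarithm-free bound and both lower bounds are new.

Section 2 formulates the problem, and Section 3 collects the facts about barriers that are needed. Section 4 gives the algorithm and Section 5 analyzes it. Section 6 constructs the worst-case problems, and Section 7 discusses what remains open.

## 2 Problem Formulation

Let $P$ be a compact convex set. Interiors and derivatives are taken within its affine hull. Let $\mathcal C=\{c_\theta:\theta\in\Theta\}$, and put

$$h(\mathbf x)=\inf_{c\in\mathcal C}c(\mathbf x),\qquad f_*=\inf_P h>-\infty .$$

We assume that at any interior point $\mathbf x$ one can obtain a *minimizing cost*, that is, some $t\in\mathcal C$ with $t(\mathbf x)=h(\mathbf x)$. Nothing else about $\mathcal C$ is used.

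A point $\mathbf x\in P$ is **$\epsilon$-critical** if some $c\in\operatorname{conv}\mathcal C$ satisfies

$$c(\mathbf x)\le\min_P c+\epsilon\qquad\text{and}\qquad c(\mathbf x)\le h(\mathbf x)+\epsilon .\tag{2}$$

It is an **$\epsilon$-KKT point** if the first inequality holds for a minimizing cost at $\mathbf x$. Every $\epsilon$-KKT point is $\epsilon$-critical.

Convex combinations appear in (2) because they are what the method of [1] maintains. For a bilinear program $\mathcal C$ is already convex, and (2) says that neither block alone can improve the objective by more than $\epsilon$. If $\mathcal C$ is the set of tangent planes of a differentiable concave $h$, an $\epsilon$-KKT point satisfies $\nabla h(\mathbf x)^T(\mathbf x-\mathbf y)\le\epsilon$ for all $\mathbf y\in P$.

**Remark:** In the controller problem of [1], $\mathbf x$ lists the probabilities $Q_{k|z}$ of using agent $k$ on input $z$, and $c_\theta(\mathbf x)=\sum_{z,k}p_zQ_{k|z}\|\theta_k-r_z\|^2$. A convex combination of such costs is the cost of the averaged controls plus a non-negative surcharge on each agent. At an $\epsilon$-KKT point the controls are the exact centroids, and no policy improves on $Q$ by more than $\epsilon$ for those controls.

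## 3 Interior Points

Let $B$ be a $\nu$-self-concordant barrier for $P$, with $\nu\ge1$, Hessian $H$, and known minimizer $\mathbf x^c$. The logarithmic barrier for $n$ inequalities has $\nu\le n$. Given an initial cost $c^{(0)}\in\mathcal C$, define

$$\Delta=c^{(0)}(\mathbf x^c)-f_* .$$

We assume $\epsilon\le\Delta$, since otherwise $\mathbf x^c$ is already $\epsilon$-critical.

For a vector $\mathbf g$, write $\|\mathbf g\|_{\mathbf x}=(\mathbf g^TH(\mathbf x)^{-1}\mathbf g)^{1/2}$. For an affine function $u$, write $\|u\|_{\mathbf x}=\|\nabla u\|_{\mathbf x}$. The distance from centrality and the Newton step are

$$\delta(\mathbf x,u)=\|\nabla u+\nabla B(\mathbf x)\|_{\mathbf x},\qquad \mathcal N(\mathbf x,u)=\mathbf x-H(\mathbf x)^{-1}(\nabla u+\nabla B(\mathbf x)).$$

For the logarithmic barrier these are the proximity measure and the Scaling Steepest Descent step used in [1].

The following facts are standard [9, Chapter 4]. In the first three, $\delta=\delta(\mathbf x,u)\le1/4$.

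* **(P1)** The point $\mathbf x'=\mathcal N(\mathbf x,u)$ is interior, $\delta(\mathbf x',u)\le(\delta/(1-\delta))^2$, and $(u+B)(\mathbf x')\le(u+B)(\mathbf x)$.
* **(P2)** $(u+B)(\mathbf x)\le\min(u+B)+\delta^2$.
* **(P3)** $u(\mathbf x)\le\min_Pu+\nu+\delta(\delta+\sqrt\nu)/(1-\delta)$.
* **(P4)** $B((\mathbf x+\mathbf y)/2)\le B(\mathbf x)+\nu\ln2$ for interior $\mathbf x,\mathbf y$.

## 4 Modified Algorithm

The algorithm keeps a point $\mathbf x$, a current cost $c$, and a target cost $t$. All step lengths come from the formula

$$\gamma(\mathbf x,d)=\frac1{2+8\|d\|_{\mathbf x}} .$$

**Algorithm 4.1 (Rotation at a Fixed Weight)**

```
Initialize.
   Set α = 2ν/ε,  x = x^c,  s = 0.
   repeat
      Set s = min{1, s + γ(x, α c⁽⁰⁾)}.
      Set x = N(x, s α c⁽⁰⁾).
   until (s = 1)
   Set c = c⁽⁰⁾ and let t be a minimizing cost at x.

while (c(x) − t(x) > ε)
   repeat
      Set γ = γ(x, α(c − t)).
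      Set c = (1 − γ)c + γt.
      Set x = N(x, αc).
   until (c(x) − t(x) ≤ ε/2)
   Let t be a minimizing cost at x.

return x
```

The initialization follows the ordinary central path until the duality gap is at most $\epsilon$. From then on $\alpha$ is fixed.

One pass through the inner loop is called a *rotation step*. It is the cost update of [1], with $\gamma$ determined by the local norm of $c-t$ in place of a Euclidean bound on that norm.

The inner loop does not wait for $c$ to reach $t$. It stops once $c$ and $t$ have nearly the same value at the current point, even if they differ greatly elsewhere. This is what removes the logarithm.

## 5 Convergence

The first lemma shows that a step preserves centrality. It also shows that a small $\gamma$ forces the point to move a long way, as measured by $d$.

**Lemma 5.1** *Let $\delta(\mathbf x,u)\le1/16$, let $d$ be affine, and let $0\le\gamma'\le\gamma=\gamma(\mathbf x,d)$. Put $u'=u-\gamma'd$ and $\mathbf x'=\mathcal N(\mathbf x,u')$. Then $\delta(\mathbf x',u')\le1/16$ and $(u'+B)(\mathbf x')\le(u'+B)(\mathbf x)$. If $\gamma'=\gamma$, then also*

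$$d(\mathbf x')-d(\mathbf x)\ge\frac{(1-2\gamma)(1-4\gamma)}{128\gamma}.\tag{3}$$

**Proof:** The definition of $\gamma$ gives $\gamma\|d\|_{\mathbf x}=(1-2\gamma)/8$. Hence $\delta(\mathbf x,u')\le3/16$, and the first two claims follow from (P1), since $(3/13)^2<1/16$.

For the last claim, let $\mathbf r=\nabla u+\nabla B(\mathbf x)$. Then $\mathbf x'-\mathbf x=H(\mathbf x)^{-1}(\gamma\nabla d-\mathbf r)$, and the Cauchy–Schwarz inequality gives

$$d(\mathbf x')-d(\mathbf x)\ge\|d\|_{\mathbf x}\Big(\gamma\|d\|_{\mathbf x}-\frac1{16}\Big)=\frac{1-2\gamma}{8\gamma}\cdot\frac{1-4\gamma}{16}.\qquad\square$$

Every iterate is therefore within $1/16$ of centrality. The next lemma bounds the cost of the initialization.

**Lemma 5.2** *The initialization takes at most $7+16\sqrt{\nu\Delta/\epsilon}$ Newton steps.*

**Proof:** Consider any $N$ initial steps that do not include the last one. Lemma 5.1 applies to each with $d=-\alpha c^{(0)}$ and $\gamma'=\gamma$. By (3), each lowers $\alpha c^{(0)}(\mathbf x)$ by at least $(1/\gamma-6)/128$. The total decrease is at most $\alpha\Delta$, and $\sum\gamma\le1$. Thus

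$$N^2\le\Big(\sum\gamma\Big)\Big(\sum1/\gamma\Big)\le128\alpha\Delta+6N,$$

so $N\le6+\sqrt{128\alpha\Delta}$. $\square$

The rotation is analyzed with two potentials, one for the current cost and one for the target:

$$F=\alpha(c(\mathbf x)-f_*)+B(\mathbf x)-B(\mathbf x^c),\qquad G=\alpha(t(\mathbf x)-f_*)+B(\mathbf x)-B(\mathbf x^c).$$

Both are non-negative, because $c,t\ge h\ge f_*$ on $P$. Their difference is $g=\alpha(c(\mathbf x)-t(\mathbf x))$. Replacing $t$ by a minimizing cost leaves $F$ unchanged and does not increase $G$. By (P2), the values after initialization satisfy

$$G\le F\le D,\qquad\text{where}\quad D=\alpha\Delta+\tfrac1{256}\le2.01\,\nu\Delta/\epsilon .\tag{4}$$

**Lemma 5.3** *A rotation step changes $F$ and $G$ to values satisfying*

$$F'\le F-\gamma g,\qquad G'\le G-\frac{1/\gamma-7}{128}.$$

**Proof:** Apply Lemma 5.1 with $u=\alpha c$ and $d=\alpha(c-t)$. Updating $c$ subtracts exactly $\gamma g$ from $F$, and the Newton step does not increase $F$. This proves the first inequality.

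Let $a=d(\mathbf x')-d(\mathbf x)$. The new value of $g$ is

$$g'=(1-\gamma)\,d(\mathbf x')=(1-\gamma)(g+a).\tag{5}$$

It follows that

$$G'=F'-g'\le F-\gamma g-(1-\gamma)(g+a)=G-(1-\gamma)a .$$

Finally use (3) and the inequality $(1-\gamma)(1-2\gamma)(1-4\gamma)=1-7\gamma+14\gamma^2-8\gamma^3\ge1-7\gamma$. $\square$

A large $\gamma$ lowers $F$ and a small $\gamma$ lowers $G$. The sum of the two therefore falls by order $\sqrt\nu$ at every step, whereas a damped Newton step is only guaranteed a constant decrease.

**Theorem 5.1** *Under the assumptions of Sections 2 and 3, Algorithm 4.1 returns an $\epsilon$-critical point after at most $60\sqrt\nu\,\Delta/\epsilon$ Newton steps and $10\Delta/\epsilon$ computations of a minimizing cost.*

**Proof:** Before each rotation step, $g>\alpha\epsilon/2=\nu$. By Lemma 5.3, the step lowers $F+G$ by at least

$$\gamma\nu+\frac1{128\gamma}-\frac7{128}\ \ge\ \sqrt{\nu/32}-\frac7{128}\ \ge\ 0.12\sqrt\nu .$$

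By (4), there are at most $2D/(0.12\sqrt\nu)\le34\sqrt\nu\,\Delta/\epsilon$ rotation steps. The initialization adds at most $23\sqrt\nu\,\Delta/\epsilon$.

Next we count the inner loops. Since $F$ falls by at least $\gamma\nu$ per step, the sum of all $\gamma$'s is at most $D/\nu$. Each inner loop takes $g$ from above $2\nu$ to at most $\nu$. Suppose that its $\gamma$'s summed to less than $1/4$. Then (3) would give $a\ge0$ at each of its steps, and by (5) it would end with $g>\frac34\cdot2\nu$, a contradiction. So there are at most $4D/\nu\le9\Delta/\epsilon$ inner loops. The number of minimizations is one more than this.

On return, $t$ is a minimizing cost at $\mathbf x$, so the second inequality in (2) holds. The first follows from (P3):

$$\alpha\big(c(\mathbf x)-\min_Pc\big)\le\nu+\frac{1/16+\sqrt\nu}{15}\le2\nu=\alpha\epsilon .\qquad\square$$

To obtain a KKT point, each target must be held until the earlier costs have faded from $c$. The result is essentially plain alternation with warm starts in the manner of [8].

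**Theorem 5.2** *Assume in addition that $|c(\mathbf x)-c'(\mathbf x)|\le R$ for all $c,c'\in\mathcal C$ and $\mathbf x\in P$, and put $L=\ln(3+R/\epsilon)$. Then an $8\epsilon$-KKT point can be found with $O((\sqrt{\nu L}+L)\Delta/\epsilon)$ Newton steps and $O(\Delta/\epsilon)$ minimizations.*

**Proof:** Initialize as before and then proceed in rounds. A round starts from $(\hat{\mathbf x},\hat c)$ and takes a minimizing cost $t$ at $\hat{\mathbf x}$. It performs rotation steps until their $\gamma$'s sum to at least $L$. If the resulting point satisfies $t(\hat{\mathbf x})-t(\mathbf x)\le5\epsilon$, the method returns $\hat{\mathbf x}$.

Consider the first $N$ rotation steps, and let $\Gamma$ be the sum of their $\gamma$'s. Lemma 5.3 and $G\ge0$ give $\sum1/\gamma\le128D+7N$. By the Cauchy–Schwarz inequality,

$$N\le7\Gamma+\sqrt{128D\Gamma}.\tag{6}$$

In particular, every round ends.

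At the end of a round, $|c-t|\le e^{-L}R\le\epsilon$ on $P$. Also $c(\mathbf x)\le\min_Pc+\epsilon$ by (P3). Hence $t(\mathbf x)\le\min_Pt+3\epsilon$, so a returned point is $8\epsilon$-KKT.

If the round does not return, let $\mathbf y=(\mathbf x+\hat{\mathbf x})/2$. Then

$$c(\mathbf y)\le t(\mathbf y)+\epsilon\le t(\hat{\mathbf x})-1.5\epsilon\le\hat c(\hat{\mathbf x})-1.5\epsilon .$$

Comparing $\mathbf x$ with $\mathbf y$ through (P2), and using (P4), shows that the round has lowered $F$ by at least $3\nu-\nu\ln2-1/256\ge2\nu$. There are thus at most $3\Delta/\epsilon$ rounds, and $\Gamma\le3(L+\frac12)\Delta/\epsilon$. Substituting this in (6) completes the proof. $\square$

## 6 Worst-Case Problems

Both constructions use the policy polytope of [1] with two agents and $M$ inputs, so that $n=2M$. In the coordinates $x_j=Q_{1|j}-Q_{2|j}$,

$$P=[-1,1]^M,\qquad B(\mathbf x)=-\sum_j\ln(1-x_j^2),\qquad\mathbf x^c=\mathbf 0 .$$

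Constant terms in a cost can be absorbed into a cost vector for $Q$, since the probabilities sum to one. We describe each problem by its *gains*, which are negative multiples of its costs. A minimizing cost corresponds to a largest gain, and ties go to the gain listed first.

### 6.1 Arbitrary short-step methods

A *method of reach $r$* is given $P$, $c^{(0)}$, $\Delta$ and $\epsilon$. It visits a sequence of points starting at $\mathbf 0$, each within Euclidean distance $r$ of some earlier one, and it receives a minimizing cost at each point. It finally outputs any point of $P$. It may be randomized and may use unlimited computation.

Since $H\succeq I$, a step of local norm at most $1$ has Euclidean length at most $1$. Short-step methods therefore have reach $1$. The same is true for any self-concordant barrier on the box that is a sum of univariate barriers.

The proof below combines a randomly hidden chain, as in [10], with the idea that distance limits short-step methods [11]. The additional requirement is that every link of the chain must make the method travel distance $\Omega(\sqrt n)$ again.

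**Theorem 6.1** *Let $T\ge1$ and $M\ge2000$ be integers with $M\ge2T\lceil32\ln M\rceil$. Let $\epsilon>0$ and $1\le r\le\infty$. Consider a method of reach $r$ that visits at most*

$$T\big(1+\lfloor\sqrt M/(6r)\rfloor\big)$$

*points. There is a problem on $[-1,1]^M$ with $\Delta=7000\,T\epsilon$ on which its output is $\epsilon$-critical with probability at most $2/M$.*

**Proof:** *The problem.* Put $M_1=\lceil32\ln M\rceil$ and $M_0=M-TM_1\ge M/2$. Split $\mathbf x$ into a block $\mathbf y_0$ of size $M_0$ and blocks $\mathbf y_1,\dots,\mathbf y_T$ of size $M_1$. Draw independent uniform sign vectors $\mathbf v_i\in\{\pm1\}^{M_0}$ and $\mathbf s_i\in\{\pm1\}^{M_1}$ for $1\le i\le T$. Define

$$Y_i=\frac{\mathbf v_i^T\mathbf y_0}{M_0},\qquad Z_i=\frac{\mathbf s_i^T\mathbf y_i}{M_1},\qquad W_i=\sum_{j\le i}(24Z_j-17),$$

with $W_0=0$ and $Y_{T+1}=0$. The gains, listed in the order $U_1,V_1,U_2,\dots,V_T,U_{T+1}$, are

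$$U_i=W_{i-1}+Y_i,\qquad V_i=W_{i-1}+7Y_i+Z_i-4 .$$

The costs are $-1000\epsilon$ times the gains, and $c^{(0)}$ corresponds to $U_1$. The largest value of any gain on $P$ is $7T$, so $\Delta=7000\,T\epsilon$. Direct subtraction gives

$$\begin{aligned}V_i-U_i&=6Y_i+Z_i-4,\\ U_{i+1}-U_i&=24Z_i-17+Y_{i+1}-Y_i,\\ U_{i+1}-V_i&=23Z_i-13+Y_{i+1}-7Y_i .\end{aligned}\tag{7}$$

Lemma A.1 shows that every $\epsilon$-critical point has $Z_T>1/2$.

*Later gains are hidden.* Suppose that a point satisfies

$$Y_i\le1/2\qquad\text{and}\qquad Z_j\le1/2\ \text{ for all }j\ge i.\tag{8}$$

Then (7) gives $V_i<U_i$. For $j\ge i$ it also gives $U_{j+1}\le U_j-3$ and $V_j\le U_j+2.5$. So every gain listed after $U_i$ is strictly smaller than $U_i$ at that point.

*A simulated run.* Let $\ell=1+\lfloor\sqrt M/(6r)\rfloor$. By repeating points, we may assume that exactly $T\ell$ are visited. Divide them into $T$ stages of $\ell$ points each. During stage $i$, answer with the largest of the gains up to and including $U_i$. These answers depend only on $\mathbf v_1,\dots,\mathbf v_i$ and $\mathbf s_1,\dots,\mathbf s_{i-1}$. Consequently:

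* the points of stage $i$ are independent of $\mathbf s_j$ for $j\ge i$;
* the output is independent of $\mathbf s_T$;
* for $i\ge2$, the points up to and including the first point of stage $i$ are independent of $\mathbf v_i$.

The first point of stage 1 is $\mathbf 0$, where $Y_1=0$.

By Hoeffding's inequality, a point independent of $\mathbf s_j$ has $Z_j>1/2$ with probability at most $e^{-M_1/8}\le M^{-4}$. A point independent of $\mathbf v_i$ has $Y_i>1/4$ with probability at most $e^{-M_0/32}\le M^{-4}$. The list above contains at most $M^3$ pairs of a point and an index of each kind. So with probability at least $1-2/M$, none of these events occurs.

Assume that none occurs. Each further point of stage $i$ raises the largest value of $Y_i$ seen so far by at most $r/\sqrt{M_0}$. There are $\ell-1\le\sqrt{M_0}/(4r)$ such points, so $Y_i\le1/2$ throughout the stage. Thus (8) holds at every point of stage $i$, and the simulated answers are the true ones. The output has $Z_T\le1/2$ and is not $\epsilon$-critical. Averaging over the sign vectors gives a fixed problem with the stated property. $\square$

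Taking $r=1$ gives $\Omega(\sqrt n\,\Delta/\epsilon)$ Newton steps. Taking $r=\infty$ gives $\Omega(\Delta/\epsilon)$ minimizations, with no restriction on the steps. Both bounds match Theorem 5.1, and both also apply to $\epsilon$-KKT points.

### 6.2 Geometric growth of the weight

Fix $\kappa>0$ and $\rho>1$. A sequence $(\mathbf x^{(m)},\alpha^{(m)},c^{(m)})$, $m\ge0$, is called a *geometric run* if it satisfies three conditions.

1. The weights satisfy $\alpha^{(0)}\ge1/M$ and $\alpha^{(m+1)}\ge(1+\kappa/\sqrt M)\,\alpha^{(m)}$.
2. The cost $c^{(m)}$ is a convex combination of the initial cost and the minimizing costs at earlier iterates, and $\delta(\mathbf x^{(m)},\alpha^{(m)}c^{(m)})\le1/2$.
3. No probability $(1\pm x_j)/2$ grows by more than the factor $\rho$ in one iteration.

Consider the algorithm of [1] with its largest permitted initial weight and growth factor, and with $k$ Newton steps per iteration. On the problem below it produces a geometric run with $\kappa=0.1/\sqrt2$ and $\rho=2^k$. This holds for every rule for $\gamma$ that preserves nearness to the central path.

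**Theorem 6.2** *For each $M$ there is a problem on $[-1,1]^M$ with $M+1$ costs and $\Delta=8M$ that has the following property when $M$ is large. In every geometric run, the first $\frac1{20}$-critical iterate, if there is one, has index at least $e^{b\sqrt M}$. Here $b>0$ and the threshold on $M$ depend only on $\kappa$ and $\rho$.*

**Proof:** Put $x_{M+1}=0$. The costs are the negatives of the gains

$$E_i=\sum_{j\le i}(21x_j-13)+x_{i+1}-\sum_{j\ge i+2}x_j,\qquad0\le i\le M,$$

and the initial cost is $-E_0$. The largest value of a gain is $8M$, so $\Delta=8M$. Moreover,

$$E_i-E_{i-1}=20x_i-13+2x_{i+1}.\tag{9}$$

Lemma A.2 shows that every $\frac1{20}$-critical point has $x_M\ge0.9$.

Let $m_i$ be the first iteration at which $x_j>1/2$ for some $j\ge i$. It suffices to bound $m_M$ from below. We may assume that it is finite, in which case all the $m_i$ are finite.

By (9), a gain $E_j$ with $j\ge1$ can be largest only where $x_j>1/2$. For $m\le m_i$, the cost $c^{(m)}$ therefore combines only $E_0,\dots,E_{i-1}$. So its coefficient on each $x_j$ with $j>i$ is exactly $1$. Since $H$ is diagonal, condition 2 implies, with $\alpha=\alpha^{(m)}$,

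$$\Big|\alpha+\frac{2x_j}{1-x_j^2}\Big|\le\frac12\cdot\frac{\sqrt{2(1+x_j^2)}}{1-x_j^2}\le\frac1{1-x_j^2}.$$

Hence $\alpha(1-x_j^2)\le1-2x_j$. This gives both $x_j<1/2$ and $1+x_j\le2/\alpha$.

The first of these inequalities shows that $m_{i+1}>m_i$, and so $m_i\ge i-1$. The second shows that between iterations $m_i$ and $m_{i+1}$, some quantity $1+x_j$ must rise from at most $2/\alpha^{(m_i)}$ to more than $3/2$. With $\tau=\ln(1+\kappa/\sqrt M)$, conditions 1 and 3 give

$$(m_{i+1}-m_i)\ln\rho\ \ge\ \ln\big(\tfrac34\alpha^{(m_i)}\big)\ \ge\ \tau m_i-\ln(2M).$$

For large $M$ and $i\ge M/2$, we have $\tau m_i\ge2\ln(2M)$, and therefore

$$m_{i+1}\ge\Big(1+\frac{\tau}{2\ln\rho}\Big)m_i .$$

Iterating this inequality over $M/2\le i<M$ gives $m_M\ge e^{b\sqrt M}$. $\square$

On this problem plain alternation takes $O(M)$ rounds, and Algorithm 4.1 takes $O(M^{3/2})$ Newton steps. The delay in a geometric run feeds on itself. While one probability recovers from near zero, the growth of $\alpha$ pushes the next one closer to zero. A similar inertia underlies the exponential lower bounds for fictitious play and follow-the-regularized-leader in potential games [12, 13]. Those results concern fixed averaging rules, whereas here the averaging weights are arbitrary.

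## 7 Discussion

In the general class (1), rotating the cost plane is not free. For short-step methods in the setting of Theorem 6.1, its worst-case price is $\Theta(\sqrt n)$ Newton steps for each $\epsilon$ of the initial gap. The cost update of [1] attains this price when $\alpha$ is held fixed. No choice of $\gamma$ can attain it in a geometric run.

Several questions remain open. For $\epsilon$-KKT points, a factor $\sqrt L$ separates Theorems 5.2 and 6.1 when $L\le\nu$. The lower bound does not cover long steps, non-separable barriers, or dimensions small compared with $\Delta/\epsilon$. The hard problems have general linear costs, so better bounds may hold for the squared error. Finally, these results count Newton steps and minimizations. They make no claim about total arithmetic when faster linear programming solvers are available.

## A Appendix

This appendix locates the critical points of the two problems in Section 6. In terms of gains, condition (2) provides a convex combination $w$ of the gains and a tolerance $\eta$ with two properties.

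* **(a)** No change of $\mathbf x$ within $P$ raises $w$ by more than $\eta$.
* **(b)** The gains that lie at least $\sigma$ below the largest gain at $\mathbf x$ have total weight at most $\eta/\sigma$ in $w$.

**Lemma A.1** *In the problem of Theorem 6.1, every $\epsilon$-critical point has $Z_T>1/2$.*

**Proof:** Here $\eta=10^{-3}$. Let $i$ be the largest index for which $V_i$ and the gains after it have total weight at least $1/32$. Put $i=0$ if there is no such index.

For $j\le i$, the coefficient of $Z_j$ in $w$ is at least $1/32$. Replacing $\mathbf y_j$ by $\mathbf s_j$ and using (a) gives $Z_j\ge0.968$. If $i=T$, the lemma follows.

Suppose that $i<T$. For $j\le i$, (7) gives

$$U_{j+1}-U_j\ge24Z_j-19\ge1,\qquad U_{j+1}-V_j\ge23Z_j-21\ge1 .$$

So $U_{i+1}$ exceeds every earlier gain by at least $1$. By (b), the earlier gains have total weight at most $\eta$. The later gains have total weight less than $1/32$, by the choice of $i$. Hence $U_{i+1}$ has weight more than $0.96$.

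Every gain has coefficients of magnitude at most $7/M_0$ on $\mathbf y_0$. Each coefficient of $w$ on $\mathbf y_0$ therefore has the sign of the corresponding entry of $\mathbf v_{i+1}$, and has magnitude at least $(0.96-7\cdot0.04)/M_0=0.68/M_0$. Replacing $\mathbf y_0$ by $\mathbf v_{i+1}$ raises $w$ by at least $0.68(1-Y_{i+1})$, so (a) gives $Y_{i+1}>0.998$.

Now (7) gives $V_{i+1}-U_{i+1}>0.9$. By (b), the weight of $U_{i+1}$ is at most $\eta/0.9$, which is a contradiction. $\square$

**Lemma A.2** *In the problem of Theorem 6.2, every $\frac1{20}$-critical point has $x_j\ge0.9$ for all $1\le j\le M$.*

**Proof:** Here $\eta=1/20$. Suppose inductively that $x_1,\dots,x_i\ge0.9$, where $0\le i<M$. By (9), $E_j-E_{j-1}\ge3$ for $1\le j\le i$. By (b), the gains $E_0,\dots,E_{i-1}$ then have total weight at most $1/60$.

The coefficient of $x_{i+1}$ is $-1$ in those gains and at least $1$ in all the others. Its coefficient in $w$ is thus at least $29/30$. Property (a) now gives $1-x_{i+1}\le\frac1{20}\cdot\frac{30}{29}<0.1$. $\square$
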